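# Uniqueness of Ordinal Embedding for $d+\tilde O(\sqrt d)$ Random Points in a Ball

Claude

*Autonomous unpublished manuscript*

**Abstract**

In ordinal embedding one observes the ranking of all pairwise distances of unknown points $x_1,\dots,x_n\in\mathbb R^d$ and looks for a configuration with the same ranking. Existing uniqueness theorems require the points to fill out a domain, which takes exponentially many points in $d$. We prove that for points drawn uniformly from a ball or a sphere, $n\ge d+\sqrt d\,(\log d)^C$ points are enough (for the ball we also assume $n\le e^{\sqrt d}/d^2$). As $d\to\infty$, with high probability every non-constant configuration in $\mathbb R^d$ that reverses no comparison is uniformly close to a similar copy of the original. If the configuration may have tied distances, as in Kruskal's formulation, the term $\sqrt d$ is optimal up to the logarithmic factor.

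**Keywords:** non-metric multidimensional scaling, isotonic mapping, degenerate solutions, kernel random matrices

## 1. Introduction

Suppose that $x_1,\dots,x_n\in\mathbb R^d$ are hidden, and that for any two pairs of points we are told which pair is closer. Non-metric multidimensional scaling, introduced by Shepard (1962) and Kruskal (1964), searches for $y_1,\dots,y_n\in\mathbb R^d$ with

$$\|x_i-x_j\|<\|x_k-x_l\|\ \Rightarrow\ \|y_i-y_j\|\le\|y_k-y_l\|.$$

The method rests on the belief that, with enough points, every non-trivial solution is almost a similar copy of the hidden configuration (Shepard, 1966). Kleindessner and von Luxburg (2014) proved this for strict solutions, fixed $d$, and points that become dense in a ball. Arias-Castro (2017) treated more general domains and bounded the error by the Hausdorff distance between the sample and the domain. Ellenberg and Jain (2019) found the optimal exponent for $d=1$. Arias-Castro et al. (2023) and Coda and Arias-Castro (2026) studied unfolding and spherical models. Jain et al. (2016) give recovery bounds of a different kind, which draw metric information from a known noise model.

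These results leave open how many points are enough. The uniqueness proofs need a dense sample, and even a $\frac12$-dense subset of the unit ball has at least $2^d$ elements. In the other direction, every ranking can be realized in dimension $n-2$ (Lingoes, 1971; Almendra-Hernández and Martínez-Sandoval, 2021). Counting arguments show that most rankings need dimension at least about $n/2$ (Bilu and Linial, 2005), but they do not say whether a realizable ranking has essentially one realization.

We close this exponential gap for random points in a ball or on a sphere. Uniqueness sets in when $n$ exceeds $d$ by $\sqrt d$, up to a logarithmic factor. With a surplus of $o(\sqrt d)$ points there are solutions with tied distances that are far from the truth. Such *degenerate solutions* are a familiar problem in practice (Borg and Groenen, 2005, Chapter 13). Slightly above $\sqrt d$, all wrong solutions disappear.

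The proof treats the squared distances of a solution as a kernel random matrix. For a fixed kernel, the non-linear part is known to act like independent noise (Cheng and Singer, 2013; Fan and Montanari, 2019). Here the kernel is an arbitrary monotone function chosen after seeing the data, and we must exclude a null space whose dimension is only about $\sqrt n$. The main new step is a generalization bound: the affine dependencies of any solution must almost persist when a fresh point is added.

## 2. Setup, definitions and notation

**Definition 1 (Isotonic and monotone maps)** *Let $\mathcal X_n=\{x_1,\dots,x_n\}\subseteq\mathbb R^d$, $\varphi:\mathcal X_n\to\mathbb R^p$ and $y_i=\varphi(x_i)$. We call $\varphi$* isotonic *if $\|x_i-x_j\|<\|x_k-x_l\|$ always implies $\|y_i-y_j\|<\|y_k-y_l\|$. We call $\varphi$* monotone *if it is not constant and the same premise always implies $\|y_i-y_j\|\le\|y_k-y_l\|$.*

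Isotonic maps are the ordinal embeddings of Kleindessner and von Luxburg (2014). Every isotonic map is monotone. When the original distances are distinct, the monotone maps are the configurations of zero stress in the sense of Kruskal (1964).

**Definition 2 (Reconstruction error)** *For non-constant $\varphi:\mathcal X_n\to\mathbb R^p$ with $p\ge d$, put*

$$\operatorname{err}(\varphi)=\inf_S\ \frac{\max_i\|\varphi(x_i)-S(x_i)\|}{\operatorname{diam}\varphi(\mathcal X_n)},$$

*where $S:\mathbb R^d\to\mathbb R^p$ ranges over all maps that multiply distances by a positive constant.*

We always have $\operatorname{err}(\varphi)\le1$. Throughout, $\mu$ is the uniform distribution on either the unit ball or the unit sphere of $\mathbb R^d$, and $x_1,\dots,x_n$ are independent with law $\mu$. We write $x_i=\rho_iu_i$ with $\|u_i\|=1$.

In the proofs, $d$ is large, $d<n\le4d$ and $L=\log n$. We write $a\lesssim b$ if $a\le L^Cb$ for an absolute constant $C$, and $\tilde O(b)$ for a quantity whose absolute value is $\lesssim b$. An event is *likely* if its probability is $1-O(n^{-2})$. For matrices, $\|\cdot\|$ is the operator norm. Let $\mathbf 1$ be the all-ones vector and $V=\mathbf 1^\perp\subseteq\mathbb R^n$. For any Euclidean points $y_i$,

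$$\sum_{i,j}v_iv_j\big(1-\tfrac12\|y_i-y_j\|^2\big)=\Big\|\sum_iv_iy_i\Big\|^2,\qquad v\in V.\tag{1}$$

Put $s(x,x')=1-\frac12\|x-x'\|^2$ and $s_{ij}=s(x_i,x_j)$. Let $\nu$ be the law of $\langle u_1,u_2\rangle$ and let $t_*=10\sqrt{L/d}$, so that $\nu(|t|>t_*)\le n^{-30}$. We split $[-1,1]$ into $n^8$ intervals of equal $\nu$-measure, called *cells*. A radius is *regular* if it is at least $1-30L/d$. Each $\rho_i$ is irregular with probability at most $n^{-30}$.

Norms and inner products of functions on $[-1,1]$ refer to $\nu$, and $\mathrm{id}(t)=t$. For a bounded function $f$ we define:

- the coefficients $\bar f=\int f\,d\nu$ and $\hat f=\sqrt d\int tf(t)\,d\nu(t)$;
- the $n\times n$ matrix $H[f]$ with zero diagonal and off-diagonal entries $f(s_{ij})$;
- its centered version $A[f]=H[f]-\bar f\,\mathbf 1\mathbf 1^T$, which has the same quadratic form on $V$;
- the vector $r_f(x)=\big(f(s(x,x_j))\big)_{j\le n}$ of a further point $x$.

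Finally, $\mathbb E_x$ denotes expectation over a fresh point $x\sim\mu$, with the sample fixed.

## 3. Main results

The first result shows that a surplus of order $\sqrt d$ is necessary for monotone maps.

**Theorem 3 (A small surplus allows degenerate embeddings)** *Let $d\to\infty$.*

1. *If $0<n-d=o(\sqrt d)$, then with probability tending to one there is a monotone $\varphi:\mathcal X_n\to\mathbb R^d$ with $\operatorname{err}(\varphi)\ge1/5$.*
2. *If $n-d\in\{1,2\}$, then $\varphi$ can be chosen isotonic.*

Our main theorem shows that a slightly larger surplus is sufficient.

**Theorem 4 (A larger surplus implies approximate similarity)** *There is an absolute constant $C$ such that the following holds for all $d\ge3$.*

1. *Let $d<n\le4d$. With probability at least $1-1/d$, for every $p$ with $d\le p<n$, every monotone $\varphi:\mathcal X_n\to\mathbb R^p$ satisfies*
$$\operatorname{err}(\varphi)\le\left(\frac{\sqrt d\,(\log d)^C}{n-p}\right)^{1/12}.$$
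2. *Let $n>4d$, and in the case of the ball let $n\le e^{\sqrt d}/d^2$. With probability at least $1-1/d$, every monotone $\varphi:\mathcal X_n\to\mathbb R^d$ satisfies*
$$\operatorname{err}(\varphi)\le\left(\frac{(\log d)^C}{\sqrt d}\right)^{1/12}.$$

For monotone maps, the critical surplus $n-d$ is therefore $d^{1/2+o(1)}$. For isotonic maps, the critical sample size is $(1+o(1))d$, but we do not determine its second-order term.

Nothing is assumed about the image of $\varphi$. It need not lie on a sphere or resemble a sample from $\mu$. Part 1 also allows the dimension to be overestimated. For example, the ranking of $4d$ points determines them among all configurations in $\mathbb R^{3d}$.

## 4. Proof of Theorem 3 (below the threshold)

By Lemma B in Appendix A, it is likely that all distances in $\mathcal X_n$ equal $\sqrt2+o(1)$. Suppose that $\varphi(\mathcal X_n)$ has diameter $1+o(1)$ and that one pair is mapped to distance $o(1)$. If a similarity with factor $\lambda$ approximates $\varphi$ within $e$, then

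$$\lambda(\sqrt2-o(1))\le2e+o(1)\qquad\text{and}\qquad1-o(1)\le\lambda(\sqrt2+o(1))+2e.$$

Hence $\operatorname{err}(\varphi)\ge1/4-o(1)$, and it suffices to construct such maps.

**Proof of Part 1** Define $q$ by $n^2q=((n-d)\sqrt n)^{1/2}$, and choose $I=[t,1]$ with $\nu(I)=q$. Condition on regular radii. By Lemma B, the events $s_{ij}\in I$ are pairwise independent and have probability $(1+o(1))q$. Since $n^2q/(n-d)\to\infty$, Chebyshev's inequality shows that at least $n-d$ of them occur with probability tending to one. The probability that two occurring pairs share an index is $O(n^3q^2)=o(1)$.

So the $n-d$ closest pairs are disjoint. Merge each of them, and send the resulting $d$ classes to the vertices of a regular simplex with unit edges. The closest $n-d$ pairs get distance zero and all others get distance one, so this map is monotone. ■

**Proof of Part 2** We use the known construction in dimension $n-2$ (compare Almendra-Hernández and Martínez-Sandoval, 2021, Proposition 9). Let $\{1,2\}$ be the closest pair. Prescribe the squared distance $D_{12}=\alpha$, and $D_{ij}=1-\tau s_{ij}$ for all other pairs.

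For $\tau=0$ and $\alpha\le1/2$, the form $-\sum_{i\ne j}v_iv_jD_{ij}$ is at least $\alpha\|v\|^2$ on $V$. For $\alpha=0$ it vanishes at $e_1-e_2$. Hence for small $\tau>0$ it is positive semidefinite and singular at some $\alpha=\alpha_\tau\ge0$, with $\alpha_\tau\to0$ as $\tau\to0$. By classical scaling, these squared distances are realized in $\mathbb R^{n-2}$. We have $\alpha_\tau>0$ because $D_{13}\ne D_{23}$ almost surely. For small $\tau$ the realization is therefore isotonic. ■

## 5. Proof of Theorem 4 (above the threshold)

A monotone map is described by a function of one variable, its profile. We will show that the many affine dependencies of the image force the profile to be almost linear, and then force its slope to be almost one. We begin with four properties of the sample, which are proved in Appendix B.

**Lemma 5 (Counts follow $\nu$)** *It is likely that all of the following hold.*

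*(a) All radii are regular, $\|\sum_iu_iu_i^T\|\le64$, and $|s_{ij}|\le t_*$ for $i\ne j$. No cell contains two of the numbers $s_{ij}$, $i<j$.*

*(b) For every interval $I$, the number of pairs $i<j$ with $s_{ij}\in I$ is at least $n^2\nu(I)/10-\tilde O(1)$ and at most $\tilde O(n^2\nu(I)+1)$. Each index belongs to $\tilde O(n\nu(I)+1)$ of these pairs.*

*(c) All $x$ outside a set of $\mu$-measure at most $n^{-10}$ are* typical*, meaning that $\#\{j:s(x,x_j)\in I\}\lesssim n\nu(I)+1$ for every interval $I$.*

Call $f$ *simple* if $[-1,1]$ splits into at most $\sqrt n$ intervals on each of which $f$ is non-increasing or non-decreasing. Call a bounded function $w\ge0$ an *envelope* if every set $\{w>\tau\}$ is a union of at most two intervals. Put $[w]=\sqrt n\|w\|_2+\|w\|_\infty$.

**Lemma 6 (Small functions give small matrices)** *It is likely that for all simple $f$, all envelopes $w\ge|f|$ and all typical $x$,*
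$$\|A[f]\|\lesssim[w],\qquad\|r_f(x)\|\lesssim[w].$$

**Lemma 7 (Correlations at a fresh point)** *Assume Lemma 5(a). Let $f,g$ be bounded with $\bar f=\bar g=0$, and write $\|f\|_*=\|f\|_2+n^{-10}\|f\|_\infty$. Then*
$$\mathbb E_x\,r_f(x)r_g(x)^T=\langle f,g\rangle\,\mathrm{Id}+\hat f\hat g\,H[\mathrm{id}]+R,$$
*where every column of $R$ has norm $\lesssim n^{-1/2}\|f\|_*\|g\|_*$.*

**Lemma 8 (Approximate affine combinations)** *It is likely that the following holds for every power of two $\sigma\in[n^{-1/4},1/2]$, every index set $Z$ with $|Z|\le\sigma n$, and every $i\in Z$. There is $z\in\mathbb R^n$ that vanishes on $Z$ and satisfies*
$$\langle z,\mathbf 1\rangle=1,\qquad\|z\|^2\lesssim1/\sigma,\qquad\Big\|x_i-\sum_jz_jx_j\Big\|^2\lesssim\sigma.$$

From now on we work on these events. Let $\varphi:\mathcal X_n\to\mathbb R^p$ be monotone, with image of diameter $D$. Choose any non-increasing $g:[-1,1]\to[0,D^2/2]$ with $g(s_{ij})=\frac12\|y_i-y_j\|^2$ for $i\ne j$. It equals $D^2/2$ to the left of the smallest $s_{ij}$, so $\bar g>0$. Rescale $\varphi$ so that $\bar g=1$. Then $D\ge\sqrt2$.

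We call $h=1-g$ a *profile* of $\varphi$. It is non-decreasing, and $\bar h=0$. Put

$$M=\mathrm{Id}+H[h],\qquad G=\mathrm{Id}+H[\mathrm{id}],\qquad r=r_h.$$

By (1), for $v\in V$ we have $v^TMv=\|\sum v_iy_i\|^2$ and $v^TGv=\|\sum v_ix_i\|^2$. Let

$$K=\Big\{v\in V:\sum_iv_iy_i=0\Big\},\qquad k=\dim K\ge n-1-p,$$

and let $P$ be the orthogonal projection onto $K$.

**Lemma 9 (Profiles are small)** *We have $\|h\|_\infty=O(1)$, $\sqrt n\|h\|_2\lesssim1$ and $\|M\|,\|G\|\lesssim1$. Moreover $\|r(x)\|\lesssim1$ for typical $x$.*

**Proof** Let $i\ne j$. By Lemma 5(a) there is a third index $l$ with $\langle u_i,u_l\rangle^2+\langle u_j,u_l\rangle^2\le128/(n-2)$. Hence $s_{il},s_{jl}\ge-12/\sqrt d$. Since $\nu([-1,-12/\sqrt d])$ is bounded away from zero and $\bar g=1$, we have $g(-12/\sqrt d)=O(1)$. The triangle inequality gives $D=O(1)$, so $\|h\|_\infty=O(1)$.

Put $b=\sqrt n\|h\|_2$ and $H=H[h]$. Lemma 6 with the envelope $|h|$ gives $\|H\|\lesssim b+1$. Integrating the lower bound of Lemma 5(b) over the level sets of $h^2$ gives $nb^2\lesssim\|H\|_F^2+1$.

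The matrix $H$ has trace zero, and by (1) at most one of its eigenvalues is below $-1$. So the absolute values of its eigenvalues sum to at most $2(n+\|H\|)=O(n)$. It follows that $nb^2\lesssim n(b+1)$, that is, $b\lesssim1$. The remaining claims follow from Lemma 6. ■

For the true configuration, $\sum_jv_js(x,x_j)$ does not depend on $x$ when $v$ is an affine dependency. The next proposition, which is the core of the proof, gives an approximate version of this for every solution. It uses the finite-class argument of Blumer et al. (1987), with a held-out block whose size is matched to the precision of the class.

**Proposition 10 (Affine dependencies generalize)** *It is likely that, simultaneously for all monotone maps and all their profiles,*
$$\mathbb E_x\|Pr(x)\|^4\lesssim1/n.$$

**Proof** Let $\delta\in[L^2/\sqrt n,1/2]$ be a power of two.

*Step 1: a finite class.* Round $h$ towards zero to the levels $0$ and $\pm\delta n^{-1/2}(1+\delta)^m$, $m\ge0$, and call the result $h_\delta$. By Lemma 9 only $O(L/\delta)\le\sqrt n$ levels are needed. The function $h-h_\delta$ is simple and has the envelope $\delta(|h|+n^{-1/2})$. Therefore

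$$\|A[h-h_\delta]\|\lesssim\delta,\qquad|\overline{h-h_\delta}|\lesssim\delta,\qquad\|r(x)-r_{h_\delta}(x)\|\lesssim\delta\ \text{ for typical }x.\tag{2}$$

In each cell pick a representative, taking the number $s_{ij}$ if the cell contains one. Let $f$ be constant on each cell and equal to $h_\delta$ at its representative. Then $H[f]=H[h_\delta]$, and $f=h_\delta$ outside at most $\sqrt n$ cells. By Lemma B, $r_f(x)=r_{h_\delta}(x)$ outside a set of measure $n^{-6}$.

The function $f$ belongs to the class $\mathcal F_\delta$ of non-decreasing functions that are constant on cells and take values among these $O(L/\delta)$ levels. This class does not depend on the sample, and $\log|\mathcal F_\delta|\lesssim1/\delta$.

*Step 2: tests.* Fix a partition of $\{1,\dots,n\}$ into $1/\delta$ blocks of nearly equal size. Let $\eta=L^{C_1}\delta$ be the bound on $\|A[h-h_\delta]\|$ in (2). For $f\in\mathcal F_\delta$ and a block $S$, say that $x$ *passes the test* $(f,S)$ if

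$$z^T(\mathrm{Id}+H[f])z-2\langle z,\mathbf 1\rangle\langle z,r_f(x)\rangle+\langle z,\mathbf 1\rangle^2\ \ge\ -\eta\big(\|z\|^2+\langle z,\mathbf 1\rangle^2\big)\tag{3}$$

for all $z\in\mathbb R^n$ that vanish on $S$.

The test involves only the sample points outside $S$. Given these points, if the failing set has measure above $\beta$, then all $x_i$ with $i\in S$ pass with probability at most $e^{-\beta\delta n/2}$. A union bound over $\delta$, $f$ and $S$ shows that the following is likely: whenever all points of $S$ pass the test $(f,S)$, its failing set has measure $\lesssim1/(\delta^2n)$.

Now let $f$ come from a profile as in Step 1. For $x=x_i$ with $i\in S$, the left side of (3) equals $v^T(M-A[h-h_\delta])v$, where $v=z-\langle z,\mathbf 1\rangle e_i\in V$. This is at least $-\eta\|v\|^2$, so $x_i$ passes. By Markov's inequality, all $x$ outside a set of measure $\lesssim1/(\delta^2n)$ pass more than half of the $1/\delta$ tests $(f,S)$, are typical, and satisfy $r_f(x)=r_{h_\delta}(x)$.

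*Step 3: a test vector.* Take such an $x$ with $Pr(x)\ne0$, and put $v=Pr(x)/\|Pr(x)\|$. Let $v_S$ be the part of $v$ supported on $S$. At least half of the blocks satisfy $\|v_S\|^2\le2\delta$, so we can choose such a block whose test $x$ passes.

Let $z=v+e$ with $e=-v_S+c\mathbf 1_{S^c}$, where $c$ is chosen so that $\langle z,\mathbf 1\rangle=\sqrt\delta$. Since $|S^c|\ge n/3$ and $|\langle v_S,\mathbf 1\rangle|\le\sqrt{2\delta n}$, we have $\|e\|=O(\sqrt\delta)$.

Because $v\in K$, we have $Mv=\lambda\mathbf 1$ for some $\lambda$, and $|\lambda|\lesssim n^{-1/2}$ by Lemma 9. Hence

$$z^TMz=2\lambda\sqrt\delta+e^TMe\lesssim\delta.$$

Together with (2), this gives $z^T(\mathrm{Id}+H[f])z\lesssim\delta$. By (2) and Lemma 9 we also have $\langle z,r_f(x)\rangle\ge\|Pr(x)\|-\tilde O(\sqrt\delta)$. Inserting both bounds into (3) yields $\|Pr(x)\|\lesssim\sqrt\delta$.

We have shown that, for an absolute constant $C_2$ and every admissible $\delta$,

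$$\mu\{x:\|Pr(x)\|^2>L^{C_2}\delta\}\lesssim\frac1{\delta^2n}.$$

Moreover $\|r(x)\|^2\lesssim1$ for typical $x$, and $\|r(x)\|^2=O(n)$ for all $x$. Summing over the $O(L)$ values of $\delta$ proves the claim. ■

Define $\varepsilon$ by

$$\varepsilon^3=\sqrt n/k.$$

Then $\varepsilon\ge n^{-1/6}$. Since $\operatorname{err}(\varphi)\le1$, by enlarging the constant of Theorem 4 we may assume that $d$ is large and that $\varepsilon$ is smaller than any fixed power of $1/L$.

Write $h=a\cdot\mathrm{id}+\psi$ with $a=\sqrt d\,\hat h$, so that $\psi$ is orthogonal to all affine functions. Since $h$ is non-decreasing, $a\ge0$, and Lemma 9 gives $a\lesssim1$.

**Lemma 11 (Many dependencies imply an almost linear profile)** *We have $n\|\psi\|_2^2\lesssim\varepsilon^3$ and $a\operatorname{tr}(PG)\lesssim\varepsilon k$. With $q(t)=\nu([|t|,1])$,*
$$|\psi(t)|\lesssim\frac{\varepsilon}{\sqrt{n\,q(t)}},\qquad|t|\le t_*.\tag{4}$$

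**Proof** Lemmas 7 and 9 give

$$\mathbb E_x\,r(x)r(x)^T=\|\psi\|_2^2\,\mathrm{Id}+\frac{a^2}dG+R,\qquad\|R\|_F\lesssim1/n.$$

Multiply by $P$ and take traces. Since $|\operatorname{tr}(PR)|\le\sqrt k\,\|R\|_F$, Proposition 10 yields

$$k\|\psi\|_2^2+\frac{a^2}d\operatorname{tr}(PG)\lesssim n^{-1/2}.$$

Both terms on the left are non-negative. This proves the first claim and shows $a^2\operatorname{tr}(PG)\lesssim\varepsilon^3k$. Taking the geometric mean with $\operatorname{tr}(PG)\lesssim k$ proves the second.

Put $\Delta=\varepsilon/\sqrt d$. The density of $\nu$ is even and log-concave, and it is at least $\sqrt d/4$ at zero. So its hazard rate on $[0,1)$ is at least $\sqrt d/2$. It follows that both $[t,t+\Delta]$ and $[t-\Delta,t]$ have measure at least $\varepsilon q(t)/4$. Since $h$ is non-decreasing, $\psi\ge\psi(t)-a\Delta$ on the first interval and $\psi\le\psi(t)+a\Delta$ on the second. Thus

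$$|\psi(t)|\le a\Delta+\frac{2\|\psi\|_2}{\sqrt{\varepsilon q(t)}},$$

which gives (4). ■

The profiles of the degenerate maps in Section 4 are also almost linear in this sense, with slope close to zero. Their dependencies sit on a few exceptional pairs, and we have to exclude this. Call a pair $i\ne j$ *extreme* if $|h(s_{ij})|>\varepsilon$, and let $Z$ be the set of indices that occur in extreme pairs.

If $|t|\le t_*$ and $|h(t)|>\varepsilon$, then $|\psi(t)|>\varepsilon/2$, because $at_*\lesssim n^{-1/2}$. Lemmas 11 and 5(b) therefore give

$$\nu(|h|>\varepsilon)\lesssim\varepsilon/n,\qquad|Z|\lesssim\varepsilon n,\tag{5}$$

and each index belongs to $\tilde O(1)$ extreme pairs.

**Lemma 12 (Dependencies avoid the extreme pairs)** *We have $\sum_{j\in Z}P_{jj}\lesssim\varepsilon k$.*

**Proof** Let $I$ be one of the intervals $\{h>\varepsilon\}$ and $\{h<-\varepsilon\}$. Put $q=\nu(I)$, and let $Z_I$ be the set of indices in pairs with $s_{ij}\in I$. If $q\le n^{-2}$, then $|Z_I|\lesssim1$ and there is nothing to prove. Otherwise $|Z_I|\lesssim n^2q$.

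The function $\chi=1_I/q-1$ satisfies

$$\bar\chi=0,\qquad\|\chi\|_*\lesssim q^{-1/2},\qquad|\langle h,\chi\rangle|\ge\varepsilon,\qquad|\hat\chi|\le\sqrt d\,(t_*+n^{-30}/q)\lesssim1.$$

Let $\iota_j(x)$ be the indicator of $s(x,x_j)\in I$. The $j$th column of Lemma 7, applied to $h$ and $\chi$, shows that

$$\big\|q^{-1}\mathbb E_x[\iota_jr]-\mathbb E_xr-\langle h,\chi\rangle e_j\big\|^2\lesssim\frac1n+\frac1{n^2q}.$$

Now apply $P$. Proposition 10 gives $\|P\,\mathbb E_xr\|^2\lesssim n^{-1/2}$, and Lemma B gives $\mathbb E_x\iota_j\le2q$. By Hölder's inequality,

$$\varepsilon^2P_{jj}\lesssim\Big(q^{-1}\,\mathbb E_x\big[\iota_j\|Pr\|^4\big]\Big)^{1/2}+\frac1{\sqrt n}+\frac1{n^2q}.$$

For typical $x$ we have $\sum_j\iota_j(x)\lesssim1$ by (5). Hence $\sum_j\mathbb E_x[\iota_j\|Pr\|^4]\lesssim1/n$. Summing over $Z_I$ with the Cauchy–Schwarz inequality gives

$$\varepsilon^2\sum_{j\in Z_I}P_{jj}\lesssim\Big(\frac{|Z_I|}{qn}\Big)^{1/2}+\sqrt n\lesssim\sqrt n=\varepsilon^3k.\qquad■$$

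**Proof of Part 1 of Theorem 4**

*Step 1: splitting the matrix.* Let $I_0$ be the interval $\{t:|t|\le t_*,\ |h(t)|\le\varepsilon\}$, and put $\psi_0=\psi1_{I_0}$. Then

$$M=(1-a)\mathrm{Id}+aG+H[\psi_0]+W,\tag{6}$$

where $W=H[\psi-\psi_0]$ is supported on the extreme pairs. Each row of $W$ has $\tilde O(1)$ non-zero entries, so $\|W\|\lesssim\max|W_{ij}|\lesssim1$.

By (4), $|\psi_0|\lesssim w_0$, where $w_0(t)=\varepsilon\min\{1,(nq(t))^{-1/2}\}$. This is an envelope, and $[w_0]\lesssim\varepsilon$ because $q(t)$ is uniform on $[0,1/2]$ under $\nu$. Let $\ell(t)$ be $t$ rounded down to a multiple of $\varepsilon/\sqrt d$. Then

$$\psi_0=(h-a\ell)1_{I_0}+a(\ell-\mathrm{id})1_{I_0}.$$

Both summands have $\tilde O(1/\varepsilon)\le\sqrt n$ monotone pieces, and both are $\tilde O(w_0)$. Lemma 6 gives $\|A[\psi_0]\|\lesssim\varepsilon$.

*Step 2: the slope.* We have $\operatorname{tr}(PM)=0$. Since $W$ is supported on $Z\times Z$, Lemma 12 gives

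$$|\operatorname{tr}(PW)|\le\|W\|\sum_{j\in Z}P_{jj}\lesssim\varepsilon k.$$

Multiply (6) by $P$ and take traces. With Lemma 11 and Step 1 we obtain $|1-a|\lesssim\varepsilon$. Consequently

$$v^TMv=v^TGv+v^TWv+\tilde O(\varepsilon)\|v\|^2,\qquad v\in V.\tag{7}$$

*Step 3: the extreme pairs.* Let $\sigma\in[\sqrt\varepsilon,2\sqrt\varepsilon)$ be a power of two. By (5), $|Z|\le\sigma n$. For an extreme pair $i,j$, take vectors $z^i,z^j$ from Lemma 8 and put

$$v=(e_i-z^i)\pm(e_j-z^j)\in V.$$

Then $v^TGv\lesssim\sigma$, $\|v\|^2\lesssim1/\sigma$ and $v^TWv=\pm2W_{ij}$. Since $v^TMv\ge0$ for both signs, (7) gives $|W_{ij}|\lesssim\sigma+\varepsilon/\sigma$. Hence $\|W\|\lesssim\sqrt\varepsilon$.

*Step 4: the coordinates.* Let $X_c$ and $Y_c$ be the $n\times p$ matrices of the centered points $x_i$ and $y_i$, where the $x_i$ are padded with zeros. By (7) and Step 3, $\|Y_cY_c^T-X_cX_c^T\|\lesssim\sqrt\varepsilon$. Lemma C provides an orthogonal matrix $O$ with

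$$\|Y_c-X_cO\|\lesssim\varepsilon^{1/4}=(\sqrt n/k)^{1/12}.\tag{8}$$

The operator norm bounds the norm of every row. Since $D\ge\sqrt2$ and $k\ge(n-p)/2$, Part 1 follows. ■

**Proof of Part 2 of Theorem 4** Write $N$ for the sample size, put $n=4d$, and call $x_1,\dots,x_n$ the base. We apply the preceding results to the base and then locate each remaining point. With probability at least $1-d^{-2}$, all $N$ points have norm at least $1-d^{-1/2}$.

*Step 1: the base is well conditioned.* It is likely that

$$\min_{c\in\mathbb R}\ \sum_{j\in T}\big(\langle w,x_j\rangle-c\big)^2\ge\|w\|^2/16\tag{9}$$

for all $w\in\mathbb R^d$ and all $T\subseteq\{1,\dots,n\}$ that omit at most $d/100$ indices. To see this, take the Gaussian matrix $\Gamma$ of Lemma B. Restricting it to the rows in $T$ and projecting away the constants leaves a $(|T|-1)\times d$ Gaussian matrix. By Lemma A(ii), its smallest singular value is at least $0.49\sqrt d$, except with probability $2e^{-d/8}$. There are at most $(400e)^{d/100}\le e^{0.07d}$ sets $T$, so (9) follows from Lemma B(ii).

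*Step 2: a profile for all points.* Let $x$ be a sample point outside the base. Since $\sum_{j\le n}\langle x,x_j\rangle^2\le64$, all but $d/100$ indices satisfy $|\langle x,x_j\rangle|\le80/\sqrt d$. Let $T$ be the set of these indices. For $j\in T$ we have $|s(x,x_j)|\le82/\sqrt d$.

By Lemma 5(b), some base pair has $s_{ij}<-82/\sqrt d$. If $\varphi$ were constant on the base, it would therefore be constant everywhere. So its restriction to the base is monotone.

Almost surely all distances in the sample are distinct. Let $g_0\ge0$ be a non-increasing function with $g_0(s_{ij})=\frac12\|y_i-y_j\|^2$ for all $i\ne j\le N$. For the base we use $g=\min\{g_0,D^2/2\}$, which agrees with $g_0$ on $[-82/\sqrt d,1]$. By (4) and $|1-a|\lesssim\varepsilon$, the resulting profile satisfies

$$|h(t)-t|\lesssim\varepsilon/\sqrt d,\qquad|t|\le82/\sqrt d.\tag{10}$$

*Step 3: locating $x$.* Put $\xi=\varepsilon^{1/4}$. Since $k\ge3d-1$, we have $\xi=O(d^{-1/24})$. By (8), after an isometry the base and its image have the same centroid $m$, and the matrix with rows $y_j-x_j$ has norm $\lesssim\xi$.

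Let $b_j=\frac12(\|y_j\|^2-\|x_j\|^2)$. The $j$th entry of $(M-G)\mathbf 1/n$ equals $-b_j+\langle y_j-x_j,m\rangle$ plus a constant. This vector has norm $\lesssim n^{-1/2}$, so $(b_j)_{j\le n}$ is within Euclidean distance $\tilde O(\xi)$ of a constant vector.

With $y=\varphi(x)$, for $j\in T$ we have

$$h(s(x,x_j))-s(x,x_j)=\langle y-x,x_j\rangle+\langle y,y_j-x_j\rangle-b_j-\tfrac12(\|y\|^2-\|x\|^2).$$

By (10), the vector $(\langle y-x,x_j\rangle)_{j\in T}$ is within $\tilde O(\xi)(1+\|y\|)$ of a constant vector. Now (9) gives $\|y-x\|\lesssim\xi(2+\|y-x\|)$, and hence $\|y-x\|\lesssim\xi$. ■

## 6. Discussion

For uniform samples from a ball or a sphere, the ranking of the distances approximately determines the points once their number exceeds the dimension by roughly $\sqrt d$. No density of the sample is needed. Several questions remain open.

1. The degenerate maps of Theorem 3(1) have ties. Isotonic maps might already be unique at a much smaller surplus.
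2. We do not know whether the logarithmic factor in the threshold can be removed. We also do not claim that the exponent $1/12$ is optimal.
3. Comparisons with a common anchor, $\|x_i-x_j\|<\|x_i-x_l\|$, behave differently. Merging all pairs of mutual nearest neighbors and placing the classes on a regular simplex reverses none of them. On the sphere the expected number of such pairs is at least $\binom n2\int_0^{1/2}(1-2q)^{n-2}dq=n/4$. So if ties are allowed, a surplus proportional to $d$ is necessary for uniqueness with high probability. What is the threshold?
4. Our proof uses rotation invariance, the concentration of the radii and exact comparisons. It also gives no efficient algorithm for finding a solution near the threshold.

## Appendix A. Additional lemmas

**Lemma A (Known facts)** *Let $u$ be uniform on the unit sphere of $\mathbb R^d$, with $d$ large, and let $\tau>0$.*

*(i) The density of $\nu$ is proportional to $(1-t^2)^{(d-3)/2}$, and $\sqrt d\,t$ is asymptotically standard normal under $\nu$. We have $\nu(|t|>\tau)\le2e^{-d\tau^2/2}$. For an orthogonal projection $\Pi$ of rank $m$, we have $\|\Pi u\|^2\le8(m+\tau)/d$ with probability at least $1-e^{-\tau}$ (Ledoux, 2001).*

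*(ii) With probability at least $1-2e^{-\tau^2/2}$, all singular values of a standard Gaussian $m_1\times m_2$ matrix with $m_1\ge m_2$ lie within $\sqrt{m_2}+\tau$ of $\sqrt{m_1}$ (Davidson and Szarek, 2001).*

*(iii) If unit vectors $w_i$ satisfy $\|\sum w_iw_i^T\|\le\kappa$, then for all measurable $F_i\ge0$,*
$$\mathbb E\prod_iF_i(\langle u,w_i\rangle)^{1/(2\kappa)}\le\prod_i\Big(\int F_i\,d\nu\Big)^{1/(2\kappa)}$$
*(Barthe et al., 2006; see also Barthe et al., 2011, Section 3.1).*

*(iv) Let $f_m$ and $g_m$ be the coefficients of $f$ and $g$ in the orthonormal polynomials of $\nu$, so that $f_0=\bar f$ and $f_1=\hat f$. For unit vectors $w,w'$ with inner product $t$,*
$$\mathbb E\,f(\langle u,w\rangle)g(\langle u,w'\rangle)=\sum_{m\ge0}f_mg_mQ_m(t),\qquad Q_m(t)=\mathbb E\big(t+\mathrm i\sqrt{1-t^2}\,\zeta\big)^m.$$
*Here $\zeta$ is a coordinate of a uniform unit vector in $\mathbb R^{d-1}$ (Müller, 1966). In particular, $|Q_m(t)|\le t^2+1/(d-1)$ for $m\ge2$.*

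**Lemma B (The radii hardly matter)**

*(i) Given the radii, the variables $s_{ij}$, $i<j$, are pairwise independent. If $\rho,\rho'$ are regular, $u$ is uniform and $u'$ is a unit vector, then every bounded $f$ satisfies*
$$\big|\mathbb Ef(s(\rho u,\rho'u'))-\bar f\big|\lesssim n^{-1/2}\|f\|_1+n^{-30}\|f\|_\infty.\tag{11}$$
*In particular, if $\nu(B)\ge n^{-8}$, then $s(\rho u,\rho'u')\in B$ with probability $(1+\tilde O(n^{-1/2}))\nu(B)$.*

*(ii) Realize the $u_i$ as the normalized rows of a standard Gaussian $n\times d$ matrix $\Gamma$. It is likely that the matrices with rows $x_i$ and $u_i$ are both within $\tilde O(d^{-1/2})$ of $\Gamma/\sqrt d$ in operator norm.*

**Proof** Pairwise independence follows from rotation invariance. With $t=\langle u,u'\rangle$ we have

$$s(\rho u,\rho'u')=\rho\rho't+1-\tfrac12(\rho^2+\rho'^2)=t+\tilde O(1/d).$$

On $[-2t_*,2t_*]$, the logarithm of the density of $\nu$ has derivative $\tilde O(\sqrt d)$. So on $[-t_*,t_*]$ the densities of $s$ and $t$ have ratio $1+\tilde O(d^{-1/2})$. Both laws give mass at most $n^{-30}$ to the complement. This proves (i).

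For (ii), it is likely that $\|\Gamma\|\le4\sqrt d$, that all rows of $\Gamma$ have norm $\sqrt d+\tilde O(1)$, and that all radii are regular. Both matrices then arise from $\Gamma/\sqrt d$ by multiplying the rows by factors $1+\tilde O(d^{-1/2})$. ■

**Lemma C (Close Gram matrices imply close configurations)** *For $X,Y\in\mathbb R^{n\times p}$ with $p\le n$, there is an orthogonal $p\times p$ matrix $O$ with $\|Y-XO\|\le2\|YY^T-XX^T\|^{1/2}$.*

**Proof** Take polar decompositions $X=B_1U_1$ and $Y=B_2U_2$. Here $B_1=(XX^T)^{1/2}$, $B_2=(YY^T)^{1/2}$, $U_i^TU_i=\mathrm{Id}$ and $B_iU_iU_i^T=B_i$. By Bhatia (1997, Theorem X.1.1),

$$\beta:=\|B_1-B_2\|\le\|YY^T-XX^T\|^{1/2}.$$

The contraction $T=U_1^TU_2$ satisfies $\|Y-XT\|=\|(B_2-B_1)U_2\|\le\beta$. Write $T=SO$ with $0\preceq S\preceq\mathrm{Id}$ and $O$ orthogonal. Since $(\mathrm{Id}-S)^2\preceq\mathrm{Id}-TT^T$,

$$\|XO-XT\|^2\le\|B_1(\mathrm{Id}-U_2U_2^T)B_1\|=\|(\mathrm{Id}-U_2U_2^T)(B_1-B_2)\|^2\le\beta^2.\qquad■$$

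## Appendix B. Proofs of Lemmas 5 to 8

A *grid set of order $m$* is a non-empty union of at most $m$ intervals, each made up of whole cells. There are at most $n^{16m}$ such sets. For a grid set $B$ and disjoint index sets $S,T$, put

$$\mathrm{dev}_B(S,T)=\Big|\sum_{i\in S,\,j\in T}\big(1_B(s_{ij})-\nu(B)\big)\Big|.$$

Condition on regular radii and on directions $(u_i)_{i\in S}$ with $\|\sum_{i\in S}u_iu_i^T\|\le64$. Let $q_{ij}\le2\nu(B)$ be the conditional mean of $1_B(s_{ij})$. For $|\lambda|\le1/128$, Lemma A(iii) and the bound $e^y\le1+y+y^2$ on $[-1,1]$ give

$$\mathbb E\exp\Big(\lambda\sum_{i\in S}\big(1_B(s_{ij})-q_{ij}\big)\Big)\le\exp\big(256\lambda^2\nu(B)|S|\big).$$

These sums are independent for different $j\in T$. By Chernoff's bound and Lemma B, with probability at least $1-2e^{-\tau}$,

$$\mathrm{dev}_B(S,T)\lesssim\sqrt{\nu(B)|S||T|\tau}+\tau+n^{-1/2}\nu(B)|S||T|.\tag{12}$$

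**Proof of Lemma 5** Part (a) follows from Lemmas A and B. For its last claim, two given pairs fall into the same cell with probability at most $2n^{-8}$, given regular radii, and there are fewer than $n^4$ choices of two pairs.

For (b) and (c) it suffices to treat grid sets of order one, since any interval can be enlarged or shrunk by at most two cells. Apply (12) with $\tau=30L$ and take a union bound, with the following choices.

- Taking $T=\{i\}$ and $S$ its complement bounds the number of pairs that contain $i$.
- Taking $S$ to be the whole sample and $T$ a fresh point gives (c).
- One balanced bipartition gives the lower bound in (b).
- The $O(L)$ bipartitions defined by the binary digits of the indices separate every pair. They give the upper bound in (b). ■

**Proof of Lemma 6** We pass from edge counts to operator norms, in the spirit of Friedman et al. (1989) and Bilu and Linial (2006). It is likely that (12) holds with $\tau=30(|S|+|T|)L$ for all disjoint $S,T$ and all grid sets of order $|S|+|T|$. Indeed, for $|S|+|T|=m$ there are at most $(2n)^mn^{16m}$ choices.

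Let $I$ be a grid set of order one, and let $B\subseteq I$ be a grid set of order at most $\sqrt n$. Put $q=\nu(I)$ and $\Lambda=nq+1$. We claim that all disjoint $S,T$ satisfy

$$\mathrm{dev}_B(S,T)\lesssim\sqrt{\Lambda|S||T|}.\tag{13}$$

Assume $|S|\le|T|$. If $|T|\ge\Lambda|S|$, then Lemma 5(b) bounds the left side by $\tilde O(\Lambda|S|)$, which is enough.

Otherwise $\tau\lesssim|T|\le\sqrt{\Lambda|S||T|}$, $q\tau\lesssim\Lambda$ and $q\sqrt n\le\sqrt\Lambda$. So (12) implies (13) for the set $I$, and also for $B$ if $|T|\ge\sqrt n$. In the remaining case $|T|<\sqrt n$, the inclusion $B\subseteq I$ gives

$$\mathrm{dev}_B(S,T)\le\mathrm{dev}_I(S,T)+q|S||T|\le\mathrm{dev}_I(S,T)+q\sqrt n\sqrt{|S||T|}.$$

This proves (13).

The matrix $E=H[1_B-\nu(B)]$ has zero diagonal. So for arbitrary $S,T$, the number $\mathbf 1_S^TE\mathbf 1_T$ is four times the average of $\mathbf 1_{S\cap U}^TE\mathbf 1_{T\setminus U}$ over all index sets $U$. Hence $|\mathbf 1_S^TE\mathbf 1_T|\lesssim\sqrt{\Lambda|S||T|}$.

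A non-negative unit vector $v$ equals $\int_0^1\mathbf 1_{\{v>\tau\}}d\tau$, and $\int_0^1|\{v>\tau\}|^{1/2}d\tau\le1+L$. Splitting vectors into positive and negative parts gives $\|E\|\lesssim\sqrt\Lambda$. Therefore

$$\|A[1_B]\|\lesssim\sqrt{n\nu(I)}+1.\tag{14}$$

This bound extends to every interval $I$ and every union $B\subseteq I$ of at most $\sqrt n$ intervals. By Lemma 5(a), each endpoint can be moved to a boundary of its cell without changing which $s_{ij}$ are covered. This changes $\nu(B)$ by at most $2\sqrt n\,n^{-8}$.

Now let $f$ be simple with envelope $w$, and write

$$f=\int_0^{[w]}\big(1_{\{f>\tau\}}-1_{\{f<-\tau\}}\big)\,d\tau.$$

Both level sets are unions of at most $\sqrt n$ intervals. They lie in $\{w>\tau\}$, which consists of at most two intervals of total measure at most $\min\{1,[w]^2/(n\tau^2)\}$. By (14),

$$\|A[f]\|\lesssim\int_0^{[w]}\big(\min\{\sqrt n,[w]/\tau\}+1\big)\,d\tau\lesssim[w].$$

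For typical $x$ we have

$$\|r_f(x)\|^2\le\int_0^{\|w\|_\infty^2}\#\{j:w(s(x,x_j))^2>\tau\}\,d\tau\lesssim n\|w\|_2^2+\|w\|_\infty^2.\qquad■$$

**Proof of Lemma 7** Irregular radii of $x$ change each entry by $O(n^{-30}\|f\|_\infty\|g\|_\infty)$, which is negligible. So fix a regular radius $\rho$ and write $x=\rho u$. Applying (11) to $fg$ gives $|R_{jj}|\lesssim n^{-1/2}\|f\|_*\|g\|_*$.

For an off-diagonal entry $(j,l)$, write $f(s(x,x_j))=F(\langle u,u_j\rangle)$. Apply (11) to $f$, $f^2$ and $\sqrt d\,tf(t)$, and use $s(x,x_j)=\langle u,u_j\rangle+\tilde O(1/d)$. This gives

$$|\bar F|\lesssim n^{-1/2}\|f\|_*,\qquad\|F\|_2\lesssim\|f\|_*,\qquad|\hat F-\hat f|\lesssim n^{-1/2}\|f\|_*.$$

The same holds for $g$ at the index $l$. Moreover $\langle u_j,u_l\rangle=s_{jl}+\tilde O(1/n)=\tilde O(n^{-1/2})$.

Now use Lemma A(iv). The term $m=1$ equals $\hat f\hat g\,s_{jl}$ up to an error $\tilde O(n^{-1})\|f\|_*\|g\|_*$. The term $m=0$ and the sum over $m\ge2$ obey the same error bound. Hence $|R_{jl}|\lesssim n^{-1}\|f\|_*\|g\|_*$, and the bound on the columns follows. ■

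**Proof of Lemma 8** Let $X$ be the matrix with rows $x_i$, and let $\tau\in[n^{-1/4},1/16]$ be a power of two. By Lemma A(ii), the first $\lfloor(1-8\tau)d\rfloor$ rows of $\Gamma$ have smallest singular value at least $2\tau\sqrt d$, except with probability $2e^{-2\tau^2d}$. By Lemma B(ii), it is therefore likely that, for each such $\tau$, the matrix $X$ has at least $\lfloor(1-8\tau)d\rfloor$ singular values that are $\ge\tau$.

Let $T_Z$ be the map $z\mapsto\sum z_jx_j$, restricted to vectors in $V$ that vanish on $Z$. Let $\Pi_{Z,\tau}$ be the spectral projection of $T_ZT_Z^*$ onto the eigenvalues below $\tau^2$. By interlacing, its rank is at most $8\tau d+|Z|+2$. For powers of two $\tau>1/16$ this bound is trivial.

The projection $\Pi_{Z,\tau}$ depends only on the points outside $Z$. Apply Lemma A(i) with failure probability $n^{-|Z|-10}$, and take a union bound over $Z$, $i\in Z$ and $\tau$. It is then likely that

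$$\|\Pi_{Z,\tau}x_i\|^2\lesssim\tau$$

for all powers of two $\tau\in[n^{-1/4},1]$, all $Z$ with $|Z|\le\tau n$, and all $i\in Z$.

Let $z'$ be the solution of least norm of $T_Zz'=x_i-\Pi_{Z,\sigma}x_i$. Then $\|x_i-T_Zz'\|^2\lesssim\sigma$. Grouping the singular values by powers of two gives

$$\|z'\|^2\le1+\sum_{\sigma\le\tau\le1/2}\frac{\|\Pi_{Z,2\tau}x_i\|^2}{\tau^2}\lesssim\frac1\sigma.$$

Finally, put $z=z'+\mathbf 1_{Z^c}/|Z^c|$. The added vector has norm $O(n^{-1/2})$ and $\|X\|\le8$, so $z$ has all the required properties. ■
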